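# Five levels suffice: common knowledge in zero-sight Cops and Robbers with simultaneous moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epistemic version of Cops and Robbers, two players walk on a finite directed graph and draw conclusions from not seeing each other. We ask how many levels of "both know that" are needed before a fact about their current positions is common knowledge, assuming perfect recall. When the players have sight 0 and move simultaneously, five levels suffice, on every graph and after any number of rounds. Four do not. In the same setting, common knowledge of such facts is computed exactly by a small change to the history-free update of Li, Ghosh and Liu, and can be checked in polynomial time. Both assumptions are needed for the collapse: with turn-based moves, or with any positive sight, there is a fixed game in which no finite level suffices. The proof rests on a theorem about rerouting two disjoint paths in an acyclic digraph.

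**Keywords:** Cops and Robbers, Common knowledge, Perfect recall, Knowledge updates, Disjoint paths

## 1 Introduction

Li, Ghosh and Liu [10] study Cops and Robbers between two players of limited sight. Their logic $\mathsf{ELCR}$ tracks what each player knows about the other's position. Its update stores only current positions, and its language excludes knowledge about knowledge.

Yet a failure to see the other player is a shared observation, and each player can reason about what the other has inferred from it. How deep does this reasoning have to go before further levels add nothing? An example shows that the answer is not obvious.

**Example 1.** Cop (she) starts at $s$ and Robber (he) at $s'$, in the graph with the following arrows and with loops at $a,b,c$:

$$s\to 1,2,3\qquad s'\to 1,2\qquad 1\to a,b\qquad 2\to a,c\qquad 3\to b.$$

They move simultaneously and notice each other only when they occupy the same vertex. Cop walks to $1$ and then $a$, while Robber walks to $2$ and then $c$. We write this play as $(1a,2c)$.

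Let $\alpha$ say that their positions are not $(a,b)$. Both know $\alpha$, and Cop even knows that Robber is at $c$. But $\alpha$ is not common knowledge. Writing $\sim_x$ and $\sim_y$ for indistinguishability to Cop and to Robber, we have

$$(1a,2c)\sim_y(3b,2c)\sim_x(3b,1a)\sim_y(2c,1a)\sim_x(2c,1b)\sim_y(2a,1b).$$

The only other two-round plays without a meeting are $(1b,2c)$, $(1b,2a)$ and $(3b,2a)$, and they give no shortcut. So $\alpha$ is mutually known to level four, but not to level five.

One might expect larger graphs and longer plays to give longer chains. Our main result is that they do not. At sight 0 with simultaneous moves, a fact about the current positions that is mutually known to level five is common knowledge (Theorem 2). In that setting, common knowledge of such facts can also be maintained without storing histories (Theorem 3). For every other combination of a common sight and one of the two orders of play in [10], no finite level suffices (Theorem 4).

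*Structure of the paper.* Sections 2 and 3 fix the game and the language. Section 4 translates histories into disjoint paths and states the rerouting theorem, which is proved in Appendix A. Sections 5 and 6 derive the collapse and the update. Section 7 treats the other variants. Section 8 discusses related approaches, and Section 9 concludes.

## 2 Game design

A game is played on a finite directed graph $(\mathbf D,\mathbf R)$ in which every vertex has a successor. Cop $x$ and Robber $y$ start in non-empty sets $I_x,I_y\subseteq\mathbf D$. The graph, these sets and the rules are commonly known. Nothing is assumed about the players' strategies.

*Histories.* A *situation* is an ordered pair of positions, with Cop's first. A *history* of length $n$ is a pair of walks $u_0\dots u_n$ and $v_0\dots v_n$ with $u_0\in I_x$ and $v_0\in I_y$. It *ends in* the situation $(u_n,v_n)$.

*Order of play.* Under *simultaneous* moves, a history passes through the situations $(u_i,v_i)$. Under *turn-based* moves, it also passes through the intermediate situations $(u_{i+1},v_i)$.

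*Sight.* Both players have sight $k\ge 0$. In each situation passed through, a player observes their own position and whether the other is within distance $k$. If so, they also observe the other's position. As in [10], distance ignores the direction of arrows. A history is *silent* if the players never see each other.

## 3 Logical language and models

**Definition 1.** A *positional fact* is a formula $\alpha$ of the Boolean language $\mathcal L_{\mathsf B}$ of [10]. It is a Boolean combination of atoms $P\mathbf t$ and $t_1\equiv t_2$, whose terms are $x$, $y$ and names of vertices.

A positional fact is evaluated at the situation in which a history ends. Every set of situations is defined by such a fact.

**Definition 2.** For $z\in\{x,y\}$, put $h\sim_z h'$ if $h$ and $h'$ have the same length and give $z$ the same sequence of observations. Such a pair is a *link*. Histories joined by a sequence of links are *connected*. We define:

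- $h\models E^d\alpha$ iff $\alpha$ holds at every history within $d$ links of $h$;
- $h\models C\alpha$ iff $\alpha$ holds at every history connected to $h$;
- $h\models K_xy$ iff Robber has the same final position in all $h'\sim_x h$, and symmetrically for $K_yx$.

These are the usual notions of mutual knowledge of level $d$, common knowledge and knowing a value, under perfect recall. We write $\Sigma(h)$ for the set of situations in which the histories connected to $h$ end. Thus $h\models C\alpha$ iff $\alpha$ holds throughout $\Sigma(h)$.

## 4 Some properties of linkages

**Definition 3.** A *network* is a finite acyclic digraph with two distinct *sources* $s_x,s_y$, which have no incoming arcs, and a set $T$ of *terminals*, which have no outgoing arcs.

- A *route* of $z$ is a path from $s_z$ to $T$.
- A *linkage* is a pair $(u,v)$ of vertex-disjoint routes of $x$ and $y$. Its *ends* are its two terminals, in this order.
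- A *step of $z$* leads from a linkage to another linkage with the same route for the other player.
- A *gate* is a set of two vertices that meets every route.

Each route of a linkage contains exactly one vertex of a given gate. Two linkages *agree at* the gate if Cop uses the same vertex of it in both. Linkages one step apart agree at every gate.

We use the usual notation for concatenation. The path $PtQ$ follows $P$ up to the vertex $t$ and then follows $Q$. For a path $f$, the path $PfQ$ follows $P$ up to the start of $f$, then $f$, then $Q$.

Now assume sight 0 and simultaneous moves. Let $h$ have length $n$, and let $n_0$ be the last time at which the players met, with $n_0=-1$ if they never did. If $n_0=n$, then $\Sigma(h)$ is a singleton.

Otherwise, define a network $N(h)$ with vertices $(t,i)$ for $t\in\mathbf D$ and $n_0<i\le n$. It has an arc $(t,i)\to(t',i+1)$ whenever $\mathbf Rtt'$. Join each source $s_z$ to $(t,n_0+1)$ for every successor $t$ of the last meeting place, or for every $t\in I_z$ if $n_0=-1$. The terminals are the vertices $(t,n)$. The part of $h$ after time $n_0$ gives a linkage $L(h)$.

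**Fact 1.** *Assume sight 0 and simultaneous moves, and that $h$ does not end in a meeting. A situation ends some history within $d$ links of $h$ iff it gives the ends of some linkage within $d$ steps of $L(h)$.*

*Proof.* Two histories are $\sim_z$-related iff they have the same walk of $z$ and the same meeting times. So histories connected to $h$ have the same network, and a link gives a step. Conversely, every step gives a link if we keep the history up to time $n_0$ unchanged. ∎

If it does not matter which player ends where, rerouting is easy.

**Lemma 1.** *Let $L$ and $M$ be linkages, where $M$ has ends $(a,b)$. At most two steps inside $L\cup M$ lead from $L$ to a linkage with ends $(a,b)$ or $(b,a)$. A player whose route in $L$ ends in $\{a,b\}$ can be required to take the first of the two steps.*

*Proof.* Write $L=(u,v)$. The *holder* of a route $P$ of $M$ is the player whose route in $L$ contains the last vertex that $P$ shares with $L$. The *entry* of $P$ is its first vertex on the holder's route after which it avoids the other route of $L$. In one step, the holder can switch to $P$ at its entry.

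If the two routes of $M$ have different holders, the holders switch in either order.

Otherwise let Cop, say, hold both. Name them $P,Q$ so that the entry $t$ of $P$ precedes the entry $t'$ of $Q$ on $u$. Then $t'$ is not a source, so $Q$ meets $L$ before $t'$. The last vertex $t''$ at which it does so lies on $v$. Replace $u$ by $utP$, and then $v$ by $vt''Q$. The second step is legal because, after $t''$, the route $Q$ meets $u$ only from $t'$ on.

The last assertion holds because a player whose route ends in $\{a,b\}$ is a holder. ∎

The difficulty is to bring the right player to each terminal. Gates are the only obstruction to doing so, and five steps are always enough.

**Theorem 1.** *Let $L$ be a linkage in a network, and let $a,b$ be terminals. The following are equivalent:*

1. *Some linkage with ends $(a,b)$ is within five steps of $L$.*
2. *Some linkage with ends $(a,b)$ can be reached from $L$ by steps.*
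3. *For every gate, some linkage with ends $(a,b)$ agrees with $L$ at that gate.*

*Proof.* The implications from (1) to (2) and from (2) to (3) are immediate. For the implication from (3) to (1), see Appendix A. ∎

## 5 From mutual knowledge to common knowledge

Call a positional fact *symmetric* if exchanging the two positions never changes its truth value.

**Theorem 2.** *Assume sight 0 and simultaneous moves. In every game, for every history $h$ and positional fact $\alpha$:*

1. *$h\models C\alpha$ iff $h\models E^5\alpha$.*
2. *If $\alpha$ is symmetric, then $h\models C\alpha$ iff $h\models E^2\alpha$.*
3. *If $h\models K_xy\wedge K_yx$, then $\Sigma(h)$ is a singleton, so both positions are common knowledge.*

*The numbers 5 and 2 cannot be lowered.*

*Proof.* We may assume that $h$ does not end in a meeting. Item (1) follows from Fact 1 and Theorem 1. Item (2) follows from Fact 1 and Lemma 1.

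For (3), take any route $P$ of $N(h)$ and its last vertex on $L(h)$. The player whose route contains this vertex can switch to $P$ there. By assumption, a single step cannot change an end of $L(h)$. So every route finishes at one of the two ends of $L(h)$. These ends form a gate, and hence no sequence of steps changes them.

Example 1 shows that 5 is optimal. At the same history, consider the symmetric fact that the set of occupied vertices is not $\{a,b\}$. Both players know it, but it fails two links away, at $(3b,2a)$. ∎

Item (3) shows that $\mathsf{ELCR}$'s formula $K_xy\wedge K_yx$, which contains no nested knowledge, already expresses common knowledge of the situation in this variant.

## 6 An update for common knowledge

For a set $\Sigma$ of situations, let $\mathsf R^{Var}(\Sigma)$ be the set of situations obtained from it by one simultaneous move. The update in [10] applies this operation to the situations within one link of the actual one, and discards those excluded by sight. It then declares two situations indistinguishable to a player whenever that player has the same position in both.

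This last rule forgets the players' histories. Nevertheless, if we retain the whole connected component of the actual situation, it computes common knowledge exactly. Call two situations *adjacent* if Cop has the same position in both, or Robber does.

**Theorem 3.** *Assume sight 0 and simultaneous moves. Let $h'$ extend $h$ by one round and end in $\sigma$. If the players meet in $\sigma$, then $\Sigma(h')=\{\sigma\}$. Otherwise $\Sigma(h')$ is the component of $\sigma$, under adjacency, in*

$$\Delta=\{\tau\in\mathsf R^{Var}(\Sigma(h))\mid \tau(x)\ne\tau(y)\}.$$

*For histories of length 0, the same holds with $I_x\times I_y$ in place of $\mathsf R^{Var}(\Sigma(h))$.*

*Proof.* The statements about meetings and about length 0 follow from the definitions. So suppose that the players do not meet in $\sigma$.

A history connected to $h'$ extends one connected to $h$, and does not end in a meeting. It therefore ends in $\Delta$. Linked histories end in adjacent situations, so $\Sigma(h')$ is contained in the component of $\sigma$.

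Conversely, every $\tau\in\Delta$ ends a one-round extension of a history connected to $h$. This extension gives a linkage $M_\tau$ in $N(h')$. Let $\tau$ lie in the component of $\sigma$. By Theorem 1 and Fact 1, it suffices to show that $M_\tau$ agrees with $L(h')$ at every gate $W$.

Suppose that $W$ contains no terminal. If $h$ ends in a meeting, then $W=\{s_x,s_y\}$ and agreement is trivial. Otherwise $W$ is a gate of $N(h)$, because every route of $N(h)$ can be extended by a round. The two linkages then agree at $W$, since their restrictions to $N(h)$ are joined by steps.

Suppose that $W$ contains a terminal, with underlying vertex $t$. Then every member of $\Delta$ has exactly one player at $t$. Adjacent members have the same player there, and hence so do $\tau$ and $\sigma$. Again the linkages agree at $W$. ∎

**Corollary 1.** *Assume sight 0 and simultaneous moves. Given a game, a history $h$ and a positional fact $\alpha$, one can decide $h\models C\alpha$ in polynomial time. The histories satisfying $C\alpha$ form an effectively regular language, so it is decidable whether $\alpha$ can ever be common knowledge.*

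*Proof.* Theorem 3 maintains a set of at most $|\mathbf D|^2$ situations, using one graph search per round. These sets, paired with the current situation, serve as the states of a finite automaton. ∎

**Remark 1.** The rule is not correct for finite levels. In Example 1 it produces all six pairs of distinct vertices from $\{a,b,c\}$, and makes $(a,b)$ adjacent to the actual situation $(a,c)$. Under perfect recall, reaching $(a,b)$ takes five links.

## 7 Other sights and orders of play

Both assumptions of Theorem 2 are necessary. The following examples reproduce the chain of uncertainties in Rubinstein's electronic mail game [12].

**Theorem 4.** *Suppose that moves are turn-based or that $k\ge1$. Then there are a fixed game and a positional fact $\alpha$ such that, for every $d$, some history satisfies $E^d\alpha\wedge\neg C\alpha$.*

*Proof.* Every history connected to a silent history is silent, so we only consider silent histories.

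(1) *Sight 0, turn-based moves.* Take the directed cycle $0\to1\to\dots\to5\to0$, and add the arrows $0\to5$ and $3\to2$. Let $I_x=\{0,1\}$ and $I_y=\{3\}$. Let $\alpha$ say that Cop is at an even vertex. Every arrow changes parity, so at an even length $n\ge2$ the fact $\alpha$ holds iff she started at $0$.

Let $j$ be the first time at which Cop is at $1$, and $l$ the first time at which Robber is at $4$. Use the value $n+1$ if there is no such time. Before these times, Cop shuttles on $\{5,0\}$ and Robber on $\{2,3\}$.

Silence implies $|j-l|\le2$:

- If $l\ge j+3$, then $u_{j+1}=2$ and $u_{j+2}=3$, and one of these equals $v_{j+1}$.
- If $j\ge l+3$, then $v_{l+1}=5$ and $v_{l+2}=0$, and one of these equals $u_{l+2}$.

A link fixes $j$ or $l$, so it changes $j$ by at most 4. Hence the silent history with $j=l=n+1$ satisfies $E^d\alpha$ when $n\ge4d$.

For odd $j\le n+1$, let $U_j$ be Cop's walk that starts at $0$, passes $1$ at time $j$, and then shuttles on $\{2,3\}$. Define $U_0$ likewise, starting at $1$. For odd $l\le n+1$, let $V_l$ be Robber's walk that passes $4$ at time $l$ and then shuttles on $\{5,0\}$.

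The history $(U_j,V_l)$ is silent for $j\in\{l,l+2\}$. Indeed, by parity a meeting must have the form $u_{i+1}=v_i$, which requires $j\le i<l$ or $l<i<j-1$. The history $(U_0,V_1)$ is silent too. Consecutive members of

$$V_{n+1},\ U_{n+1},\ V_{n-1},\ U_{n-1},\ \dots,\ U_3,\ V_1,\ U_0$$

therefore form silent histories, each linked to the next. The last violates $\alpha$.

(2) *Sight $k\ge1$, either order.* Take paths $a_0\to a_1\to a_2\to a_3$ and $b_0\to b_1$, with loops at $a_0,a_3,b_0,b_1$. The players start at $a_0$ and $b_0$.

If $k=1$, add the arrows $a_0\to b_1$ and $a_3\to b_0$. Cop is seen at once if she takes either. If $k\ge2$, join the same two pairs by paths of length $k$, each directed away from one of its inner vertices. Neither player can enter these paths. In both cases, the only pairs $(a_i,b_{i'})$ within sight are $(a_0,b_1)$ and $(a_3,b_0)$.

Let $j$ and $l$ be the first times at which the players reach $a_1$ and $b_1$, again with default value $n+1$. Under either order, silence implies $j\le l\le j+2$, and the pairs with $l\in\{j,j+1\}$ give silent histories.

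Let $\alpha$ be $y\equiv b_1$, and start from $j=l=1$. A link changes $l$ by at most 2, so $E^d\alpha$ holds when $n>2d$. But the chain $(1,1),(1,2),(2,2),\dots,(n,n+1)$ reaches a history violating $\alpha$. ∎

## 8 Related approaches

### 8.1 Levels of knowledge

The game, the two orders of play and the update that we modify come from [10], whose Remark 4 observes that its models misrepresent higher-order knowledge. Li and Ghosh [9] subsequently examine which levels of knowledge the players need in order to play, for history-based and positional strategies. Our question concerns which levels hold after a given play.

Mutual knowledge of every finite level can fall short of common knowledge [7, 12]. In a finite-state system some finite level suffices [5], but that level depends on the system. The closest absolute bound that we know is due to Apt and Wojtczak [1]. For a class of formulas in a logic of gossip, they reduce common knowledge between two agents to four alternating knowledge operators.

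For general finite systems with synchronous perfect recall, model checking with common knowledge and time is undecidable [11]. Berwanger and Mathew [2] show that checking common knowledge of the state at a given history is PSPACE-complete. They also show that such histories need not form a regular language, and that their existence within a given set of states is undecidable. Related two-player games describe all context-sensitive languages [3]. Corollary 1 identifies a class with polynomial-time checking and regular languages, although its graphs are unrestricted and the players may remain uncertain forever.

### 8.2 Disjoint paths

Ito et al. [8] study transforming one linkage into another by replacing one path at a time. They prove PSPACE-completeness for two paths in undirected graphs. They also show that, in planar graphs, one extra unit of connectivity between two vertices makes all linkages between them reconfigurable. Theorem 1 concerns arbitrary acyclic digraphs and prescribes only the ordered ends, and it gives a sharp constant bound.

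Rerouting at a last intersection and minimizing the arcs outside a given linkage are standard techniques; see [4] for background. Crossing paths are central to Thomassen's treatment of two-linkages in acyclic digraphs [13]. The only external result used in our proofs is the augmenting-path form of Menger's theorem.

## 9 Conclusion and future work

*Summary.* For two players with sight 0, perfect recall and simultaneous moves, common knowledge of a positional fact is mutual knowledge of level five. It is also computed by an update on sets of situations. The bound is sharp, and no finite bound holds for turn-based moves or positive sight.

*Future work.* Our results do not cover facts about the past or facts that themselves involve knowledge. We also leave open whether the attainability of common knowledge is decidable in the turn-based game with sight 0. With three or more players, a meeting is hidden from those who do not take part in it, so the translation to disjoint paths would have to change.

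## Appendix A Proof for Theorem 1

Assume (3), and write $L=(u,v)$. Call a linkage *good* if it has ends $(a,b)$. Since $\{s_x,s_y\}$ is a gate, a good linkage exists. "Before" and "after" refer to a fixed topological order of the network.

A *chain* is a list of paths of alternating players, each disjoint from the next. If its first entry belongs to the current pair of paths, each further entry is one step.

We first find a place where the players can exchange routes (A.1) and a third path to the terminals (A.2). We then describe the steps available before this place (A.3) and after it (A.4). Finally we perform the two kinds of steps in parallel (A.5).

### A.1 An extremal good linkage

The *overlap* of a linkage $(p,q)$ is the length of the common initial segment of $p$ and $u$, plus that of $q$ and $v$. Choose a good linkage $M=(p,q)$ with maximum overlap. Subject to this, let it have as few arcs outside $L$ as possible.

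If $u$ avoids $q$, or $v$ avoids $p$, then two steps lead to $M$. Assume that neither holds.

A *transfer of Cop* is a subpath of $u$ from $p$ to $q$ with no inner vertex on $M$. A *transfer of Robber* is such a subpath of $v$ from $q$ to $p$. Let $f_1$ and $g_1$ be the first transfers of Cop and Robber.

If $f_1$ starts at $t$, then $(utp,q)$ is good. By maximality of the overlap, $u$ and $p$ coincide up to $t$. Arguing likewise for Robber, we obtain:

$$pf_1\text{ is an initial segment of }u,\qquad qg_1\text{ is an initial segment of }v.\tag{1}$$

Transfers $f$ of Cop and $g$ of Robber *cross* if each starts before the other ends. By (1) and the disjointness of $u$ and $v$, the transfers $f_1$ and $g_1$ cross. Choose a crossing pair $(f,g)$ in which neither member can be replaced by a later transfer.

Let $\bar u\in q$ be the end of $f$, and $\bar v\in p$ the end of $g$. Split $u$ and $q$ at $\bar u$, and split $v$ and $p$ at $\bar v$. Denote the initial parts by $u^-,q^-,v^-,p^-$ and the final parts by $u^+,q^+,v^+,p^+$. Both parts include the splitting vertex.

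Suppose that $f$ starts after $g_1$ ends and $g$ starts after $f_1$ ends. Then

$$(pf_1qgp,\ qg_1pfq)$$

is a good linkage, since its routes use distinct transfers and disjoint intervals of $p$ and $q$. By (1) it has greater overlap than $M$, a contradiction. Exchanging the players if necessary, we may thus assume that $f$ starts before $g_1$ ends. Equivalently:

$$\text{on }p,\text{ every vertex of }u^-\text{ precedes every vertex of }v.\tag{2}$$

We now dispose of two special cases.

*Suppose that $u^+$ meets $p^-$.* Let $t$ be the last vertex of $u$ on $p^-$. Then $u$ avoids $M$ after $t$. If its next vertex on $M$ were on $q$, we would have a later transfer crossing $g$. If it were on $p$, we could reroute $p$ along $u$, saving an arc outside $L$ without reducing the overlap. Now

$$v,\quad pfu,\quad qgv,\quad ptu,\quad q,\quad p$$

is a chain. Its first pair is disjoint by (2). Its second pair is disjoint by (2) and because $g$ starts before $\bar u$. Its third and fourth pairs are disjoint because $t$ precedes $\bar v$ and $u$ avoids $M$ after $t$. This gives five steps.

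*Suppose that $v^+$ meets $q^-$.* Let $t$ be the last vertex of $v$ on $q^-$. In the same way, $v$ avoids $M$ after $t$. By (2), and since $t$ precedes $\bar u$, the list $v,\ pfu,\ qtv,\ p,\ q$ is a chain. This gives four steps.

From now on, assume that neither case occurs. Let $S$ be the vertex set of $u^-\cup v^-\cup p^-\cup q^-$, and put $\Pi=S\setminus\{\bar u,\bar v\}$.

All four final parts avoid $\Pi$. For $u^+$ and $v^+$, this follows from the assumption just made, acyclicity and disjointness. For $p^+$, note in addition that the last vertex of $u^-$ on $p$ is the start of $f$, which precedes $\bar v$. The argument for $q^+$ is symmetric.

We also have:

$$\text{no two disjoint paths avoiding }\Pi\text{ lead from }\bar u\text{ to }a\text{ and from }\bar v\text{ to }b.\tag{3}$$

Otherwise, prefixing $u^-$ and $v^-$ to them would give a good linkage of greater overlap.

### A.2 Three tracks

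We claim that no set $W$ of at most two vertices meets all paths from $S$ to $T$. Such a set would have one vertex on $u^+$ and one on $v^+$. It would be a gate, because $S$ contains the sources.

Take a good linkage that agrees with $L$ at $W$. Follow $L$ up to $W$, and then follow this linkage. The two resulting routes are disjoint, since an intersection would give a route avoiding $W$. They form a good linkage of greater overlap than $M$, which proves the claim.

An *$S$–$T$ path* meets $S$ exactly in its first vertex and $T$ exactly in its last. We use the following form of Menger's theorem, obtained by one flow augmentation with unit vertex capacities [6].

> Suppose that no set of at most two vertices meets all $S$–$T$ paths. Given two disjoint $S$–$T$ paths, there are three disjoint $S$–$T$ paths whose first vertices and last vertices include those of the given two.

Apply this to $q^+$ and $p^+$. We obtain a vertex $e\in\Pi$ and three disjoint $S$–$T$ paths starting at $\bar u,\bar v,e$, with $a$ and $b$ among their ends. Among all such triples for this $e$, choose one with the fewest arcs outside $u^+\cup v^+$. Call its paths *tracks*, and name each by its first vertex. The *spare* track is the one that ends outside $\{a,b\}$.

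A *state* assigns distinct tracks to the two players. The six states form a cycle, in which neighbours differ by moving one player to the free track. The moving players alternate around this cycle.

Once an orientation is chosen, number the states as $\kappa_j$ for $j\in\mathbb Z$, with period 6 and $\kappa_0=(\bar u,\bar v)$. Then $\kappa_3=(\bar v,\bar u)$. The *good state* is the one in which Cop's track ends at $a$ and Robber's at $b$.

### A.3 Steps before the tracks

An *opening in state $\kappa$* is a pair of disjoint paths from the sources to the first vertices of the tracks assigned by $\kappa$, with all their other vertices in $\Pi$. For example, $(u^-,v^-)$ is an opening in state $\kappa_0$.

**Lemma 2.** *For a suitable orientation and some $\mu\in\{0,1,2\}$, there are two sequences of steps on openings. Both start from $(u^-,v^-)$ and alternate between the players.*

*(i) The first takes $\mu$ steps within $\kappa_0$, and then three steps through $\kappa_1,\kappa_2,\kappa_3$.*

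*(ii) The second takes at most one step within $\kappa_0$, and then $\mu$ steps through $\kappa_{-1},\dots,\kappa_{-\mu}$.*

*Proof.* If $e$ lies on $M$, put $t=e$. Otherwise $e$ lies on a route of $L$, and we let $t$ be the last vertex of $M$ before $e$ on that route. Let $w$ follow $p$ or $q$ from its source to $t$, and then follow that route to $e$.

The path $w$ lies in $\Pi$. Its part outside $M$ can meet a transfer only if the transfer starts at $t$. So if $t\in q$, then $w$ avoids $p$ and $pf$. If $t\in p$, then $w$ avoids $q$ and $qg$.

The required chains are as follows. Chain (i) determines the orientation.

| Case | $\mu$ | Chain (i) | Chain (ii) |
|---|---|---|---|
| $t\in q$, $w$ avoids $u^-$ | 0 | $u^-,\ w,\ p^-,\ q^-$ | no steps |
| $t\in q$, $w$ meets $u^-$ | 1 | $v^-,\ pf,\ w,\ p^-,\ q^-$ | $u^-,\ qg_1p^-,\ pf_1w$ |
| $t\in p$, $w$ avoids $v^-$ | 0 | $v^-,\ w,\ q^-,\ p^-$ | no steps |
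| $t\in p$, $w$ meets $v^-$, $qg$ avoids $u^-$ | 1 | $u^-,\ qg,\ w,\ q^-,\ p^-$ | $u^-,\ qg_1w$ |
| $t\in p$, $w$ meets $v^-$, $qg$ meets $u^-$ | 2 | $v^-,\ pf,\ qg,\ w,\ q^-,\ p^-$ | $u^-,\ qg_1w,\ pf_1qg$ |

For column (i), it remains to note that $pf$ avoids $v^-$ by (2), and avoids $qg$ because $f$ and $g$ cross.

Consider chain (ii) in row 2. Here $w$ meets $u^-$ on $q$, so it contains the end of $f_1$, and $pf_1w$ is defined. The path $qg_1p^-$ avoids $u^-$ by (1) and (2). Since $f_1$ and $g_1$ cross, the paths $qg_1p^-$ and $pf_1w$ use disjoint intervals of $p$ and $q$. Their parts outside $M$ are disjoint because $t$ comes after the start of $g_1$.

In rows 4 and 5, the path $w$ similarly contains the end of $g_1$. By (2), $t\notin u^-$, so any part of $w$ outside $M$ belongs to $v$. Hence $qg_1w$ avoids $u^-$, by (1) and (2).

In row 5, the path $qg$ contains the end of $f_1$. So $pf_1qg$ is defined, and $g\ne g_1$. The paths $qg_1w$ and $pf_1qg$ use distinct transfers and disjoint intervals of $p$ and $q$. Neither $f_1$ nor $g$ starts at $t$, so these paths are disjoint.

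The states visited can be read off from the last vertices of the paths. ∎

### A.4 Steps along the tracks

A *run* is a maximal common subpath, possibly a single vertex, of a track and one of $u^+,v^+$. A run that does not end at a terminal has an *exit*. This is the subpath of $u^+$ or $v^+$ from the end of the run to the next run, or to a terminal if there is no next run. We call the exit a *rung* in the first case and a *tail* in the second.

A rung *lands* at its last vertex. By convention, a tail lands on the spare track, beyond its end.

There is no *cycle of exits*. By this we mean a non-empty cyclic list of exits, leaving distinct tracks, in which each lands on the track of the next, later than the point where the next leaves it. Given such a list, reroute each of these tracks along its exit and then along the rest of the track on which it lands. A tail simply replaces the spare terminal. The new tracks are disjoint, and their ends still include $a$ and $b$. They have fewer arcs outside $u^+\cup v^+$, contrary to our choice.

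Place two tokens on the first runs of $u^+$ and $v^+$. Repeat the following for as long as possible: if the exit of a token's run is a rung that lands on the first unreached run of the free track, move the token along it. Let $\rho_1,\dots,\rho_m$ be the rungs used.

On each track, runs are reached in their order along the track. Each token is always on the last reached run of its track.

**Lemma 3.** *When the process stops, either neither token's run is followed by a rung, or the free track is spare and one token's run is followed by a tail.*

*Proof.* Let $Z$ be the free track, and suppose that one token's exit is a rung. If it lands on $Z$, then the first unreached run of $Z$ belongs to the other player. That player's exit is then a rung. It does not land on $Z$, since otherwise the process would continue.

So in any case some token's exit $\rho$ is a rung that does not land on $Z$. Say that $\rho$ leaves the track $X$. There is no cycle of length one, so $\rho$ lands on the other occupied track $Y$, beyond the token's run there. That run therefore has an exit $\rho'$. There is no cycle of length one or two, so $\rho'$ lands on $Z$.

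Suppose that $\rho'$ is a rung. It lands after the first unreached run of $Z$, which therefore has an exit $\rho''$. According as $\rho''$ lands on $Z$, $Y$ or $X$, we obtain the cycle $(\rho'')$, $(\rho',\rho'')$ or $(\rho,\rho',\rho'')$. Hence $\rho'$ is a tail, and $Z$ is spare. ∎

Define integers $\eta(0)=0$ and $\eta(i)=\eta(i-1)\pm1$ so that the tokens are in state $\kappa_{\eta(i)}$ after $i$ moves. A *profile* is a function $\gamma:\{0,\dots,m\}\to\mathbb Z$ such that, for every $i\ge1$,

$$\gamma(i)=\gamma(i-1)\quad\text{or}\quad(\gamma(i-1),\gamma(i))=(\eta(i-1),\eta(i)).$$

A profile determines two paths to $T$. They start on the tracks assigned by $\kappa_{\gamma(0)}$, take $\rho_i$ exactly when $\gamma(i)\ne\gamma(i-1)$, and otherwise follow the tracks.

These paths are well defined and disjoint, because the following hold on each track whenever $i<j$:

- If $\rho_i$ lands on it and $\rho_j$ leaves it, the landing is no later than the departure.
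- If $\rho_i$ leaves it and $\rho_j$ lands on it, the departure is strictly before the landing.

The two paths meet $S$ only in their first vertices. Prefixing any opening in state $\kappa_{\gamma(0)}$ therefore gives a linkage.

Both $\max(\eta,c)$ and $\min(\eta,c)$ are profiles. We call them $\eta$ *raised to* $c$ and $\eta$ *lowered to* $c$. Passing from $\max(\eta,c)$ to $\max(\eta,c+1)$ changes only the path of the player who moves between $\kappa_c$ and $\kappa_{c+1}$. Indeed, the other player keeps the same track at every index. So successive raisings are steps of alternating players. The same holds for successive lowerings.

### A.5 Five steps

Let $L_0$ be the linkage with opening $(u^-,v^-)$ and profile $\eta$. It follows $L$ up to the tokens' final runs and then stays on the tracks.

If $\kappa_{\eta(m)}$ is good, two steps lead from $L$ to the good linkage $L_0$. By Lemma 3, some player has no further rung, and we let the other player step first.

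So assume that $\kappa_{\eta(m)}$ is not good. We first find five steps from $L_0$, and then show that they can start from $L$.

**Case 1: some $\kappa_{\eta(i)}$ is good.** Take the last such $i$, and put $\theta=\eta(i)$. After index $i$, the values of $\eta$ all lie in $[\theta-5,\theta-1]$ or all lie in $[\theta+1,\theta+5]$.

In the first case, raise only this part of $\eta$, successively to $\theta-4,\dots,\theta$. In the second, lower it to $\theta+4,\dots,\theta$. These functions are profiles, and the opening is unchanged. After five steps the linkage is good.

In the remaining cases, no $\kappa_{\eta(i)}$ is good. Write the good state as $\kappa_\theta$ with $1\le\theta\le5$. Then

$$\theta-5\le\eta\le\theta-1.$$

**Case 2: $\theta\ge6-\mu$.** Lower $\eta$ successively to $\theta-2,\dots,\theta-6$. The initial value of the profile remains 0 during the first $\theta-1\ge3$ steps. It then decreases by one at each step, down to $\theta-6\ge-\mu$.

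In parallel, change the opening by Lemma 2(ii). Place its step within $\kappa_0$, if there is one, just before the initial value first changes. Both sequences alternate between the players, and they use the same player when the initial state changes. So they use the same player at every step, and together make five steps. The last profile is constantly $\theta-6$, so the last linkage is good.

**Case 3: $\theta\le5-\mu$.** Raise $\eta$ successively to $\theta-4,\dots,\min(\theta,3)$. The initial value remains 0 during the first $5-\theta\ge\mu$ steps, and then increases by one at each step. In parallel, change the opening by Lemma 2(i), aligned in the same way. If $\theta\le3$, this gives a good linkage in five steps.

If $\theta\in\{4,5\}$, we have used $8-\theta$ steps, and the opening is in state $(\bar v,\bar u)$. Apply Lemma 1 to the current paths from $\bar v,\bar u$ and to $(p^+,q^+)$, in the network formed by these four paths. They all avoid $\Pi$, so we can keep the opening. Two further steps give the ends $(a,b)$ or $(b,a)$, and (3) excludes the latter.

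For $\theta=5$, the total is five steps. For $\theta=4$, the profile after four steps is constantly 3. The player who took the fourth step has the same track in $\kappa_3$ as in the good state $\kappa_4$, and so already ends in $\{a,b\}$. By Lemma 1, this player can also take the next step. Two consecutive steps of one player count as one, so the total is again five.

**Starting from $L$.** Let $z$ take the first step, and let $z'$ be the other player.

Suppose that the final run of $z'$'s token is not followed by a rung. Then the route of $z'$ in $L$ is an initial segment of its route in $L_0$, possibly followed by a tail. After its first vertex, a tail avoids the tracks, the rungs and $S$. So the same first step is legal from $L$.

Otherwise, by Lemma 3, the final run of $z$'s token is followed by a tail, and the free track is spare. Since $\kappa_{\eta(m)}$ is not good, we have $\eta(m)\equiv\theta+3\pmod 6$. The first step changes only values congruent to $\theta\pm1$, so it leaves the last value of the profile unchanged. Hence the new route of $z$ contains the final run of $z$'s token.

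Redirect this new route along the tail. On each track, it now avoids everything beyond the last reached run. It therefore avoids the unreached runs of $z'$, and it uses none of the remaining exits of $z'$. So it is disjoint from the route of $z'$ in $L$. It is also disjoint from the next route of $z'$, which uses only an opening, tracks and rungs.

Every sequence above has at least three raisings or lowerings. Its third step replaces the redirected route, and the rest of the sequence is unchanged. Thus a good linkage lies within five steps of $L$. ∎
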